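# Reconstructing Strings from Substrings: Quantum Algorithms Need Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle hides a string $X$ of known length $n$ and tells us whether a string of our choice is a substring of $X$. For binary strings, $n$ classical queries are necessary for reconstruction, and $n+O(1)$ suffice on average. For quantum queries, Cleve et al. obtained the bounds $3n/4+o(n)$ and $\Omega(n/\log^2 n)$ in 2012 and conjectured a linear lower bound. We prove this conjecture, even for a uniformly random string and any success probability above $2^{-n/2}$. It follows from a quantum counterpart of the information theoretic bound: for $1\le t\le n$, the largest set of binary strings of length $n$ whose members can be identified with $t$ quantum queries and bounded error has size $(2n/t)^{\Theta(t)}$. For alphabets of size $2\le\sigma\le n$, we show that the bounded-error quantum complexity is $\Theta(n\sqrt\sigma)$. We also give an exact quantum algorithm for binary strings with $n/2+O(n^{2/3})$ queries.

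## 1 Introduction

In sequencing by hybridization, one learns a DNA strand by testing which probes occur in it. Skiena and Sundaram [SS95] formulated an interactive version of this task. An oracle holds a string $X$, the query $\mathrm{Query}(S)$ returns 1 if $S$ is a substring of $X$ and 0 otherwise, and we must determine $X$.

For binary strings of known length $n$, the classical complexity is understood very precisely. A known substring, or *seed*, can be extended by one symbol per query, which leads to an algorithm with $n+O(\log n)$ queries [SS95]. Iwama, Teruyama and Tsuyama [ITT18] obtained $n+O(1)$, both on average and by a randomized algorithm with any constant failure probability. These bounds are optimal because $t$ answers distinguish at most $2^t$ strings.

That argument fails for queries in superposition. Cleve, Iwama, Le Gall, Nishimura, Tani, Teruyama and Yamashita [CIL+12] reconstructed $X$ exactly with $3n/4+o(n)$ quantum queries and proved a lower bound of $\Omega(n/\log^2 n)$. They obtained a linear lower bound only when queries of length between roughly $\log n$ and $3\log n$ are forbidden. They conjectured that it holds without this restriction, and they asked whether the factor $3/4$ can be improved.

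**Our Contribution.** We settle both questions. Our main theorem (Theorem 2) shows that, for $1\le t\le n$, the success probabilities of a $t$-query quantum algorithm, summed over all binary strings of length $n$, are at most $(2n/t)^{O(t)}$. This is tight up to the constant in the exponent (Theorem 4). In particular, $n/1500$ queries reconstruct a uniformly random string with probability at most $2^{-n/2}$. Moreover, every set of $2^{\Omega(n)}$ binary strings of length $n$ needs $\Omega(n)$ queries (Theorem 3).

For alphabet size $2\le\sigma\le n$, we determine the bounded-error complexity to be $\Theta(n\sqrt\sigma)$ (Theorem 5). For binary strings, we lower the factor $3/4$ to $1/2$ (Theorem 6).

The lower bounds start from a problem in which the input is a simple path in a known graph and a query tests for a subpath. The state of an algorithm is then a polynomial in the edges of the path. Its degree is of no use, since one long query can make it maximal. Instead we find a weighted norm on its coefficients that grows by a bounded factor per query, however long the query is. We then show that $O(t\log(2n/t))$ bits of side information turn an arbitrary binary string into such a path.

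**Related Work.** Classically, a member of any known set of $2^h$ binary strings of length $n$ can be identified with $O(h)$ queries ([SS95, Lemma 12]; see also [FPV20]). Theorem 3 therefore limits the quantum speedup on such a set to a factor $O(\log(2n/h))$.

If a query may compare an arbitrary set of positions of $X$ with a guess, then $O(\sqrt n)$ quantum queries suffice [AM14, Bel15]. If the positions must be contiguous, the best previous lower bound was $\Omega(n/\log n)$ [CIL+12, BV23, CMP+25]. Section 2 improves it to $\Omega(n)$.

Our proof builds on the polynomial method [BBC+01] and on its use for counting distinguishable oracles [FGGS99]. It also resembles the multiplicative adversary [Špa08] and the recording of queries [Zha19]. De Bruijn sequences were already used as hard instances in [SS95]. The side information in Section 3 is a sampled Burrows–Wheeler transform. This sampling, and the approximate search behind Lemma 4, are due to Orlandi and Venturini [OV11]; we prove the version that we need.

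**Notations.** Logarithms are base 2. $S[i]$ is the $i$-th symbol of $S$, and $X_i$ is the prefix of $X$ of length $i$. A *$k$-gram* is a substring of length $k$. Strings are binary except in Section 5.

The oracle acts by $|S,a\rangle\mapsto|S,a\oplus\mathrm{Query}(S)\rangle$. A $t$-query algorithm $\mathcal A$ applies $t$ oracle calls and arbitrary input-independent unitaries to a fixed state in a finite-dimensional space $\mathcal H$. It ends with a projective measurement $\{\Pi_y\}$. Coins and intermediate measurements can be deferred as usual. *Bounded error* means success probability at least $2/3$ on every allowed input. For a set $\mathcal C$ of inputs, let
$$\Lambda(\mathcal A,\mathcal C)=\sum_y\ \max_{X\in\mathcal C}\ \Pr[\mathcal A\text{ outputs }y\text{ on }X],$$
with $\Lambda(\mathcal A,\emptyset)=0$. Its logarithm is known as the maximal leakage [IWK20]. The quantity $\Lambda$ is subadditive in $\mathcal C$, and $\mathcal A$ reconstructs a uniformly random member of $\mathcal C$ with probability at most $\Lambda(\mathcal A,\mathcal C)/|\mathcal C|$.

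## 2 Basic Lower Bound

Let $G$ be a finite directed multigraph. A *mark* is an edge that is not a loop and shares no endpoint with any other edge. A *path system of size $N$* for $\mathcal C$ assigns to each $X\in\mathcal C$ a set $P_X$ of at most $N$ edges, consisting of one simple directed path and possibly some marks. We identify a walk $A$ in $G$ with its set of edges. The *test* $[A]$ is the function on $\mathcal C$ that is 1 if $A\subseteq P_X$ and 0 otherwise.

Fix $0<s<1$ and put
$$\mu=\frac{2s}{1-s^2},\qquad \nu=\sqrt{1+\mu^2}=\frac{1+s^2}{1-s^2}.$$
We choose weights so that a path weighs a fixed multiple of all its proper subsets together. If an edge set $D$ consists of vertex-disjoint paths with $m_1,m_2,\ldots$ edges, let $z(D)=\prod_i z_{m_i}$, so that $z(\emptyset)=1$. Here $z_0=1$, and for a path $K$ with $m\ge1$ edges,
$$z_m=\mu^{-2}\sum_{D\subsetneq K}z(D).\tag{1}$$
The right side involves only shorter paths, so (1) defines positive numbers recursively.

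**Lemma 1.** *For every $X\in\mathcal C$, we have $\sum_{D\subseteq P_X}z(D)\le \dfrac{2}{1-s^2}\,s^{-2N}$.*

*Proof.* Let $\gamma_m=\sum_{j=0}^m z_js^{2(j+1)}$ and $\gamma=2s^2/(1+s^2)<1$. We show by induction that $\gamma_m\le\gamma$. This holds for $\gamma_0=s^2$.

A subset of the edges of a path divides its vertices into consecutive blocks. The subset is proper exactly when there are at least two blocks. Hence (1) gives
$$\gamma_{m+1}\le s^2+\mu^{-2}\sum_{i\ge2}\gamma_m^i\le s^2+\mu^{-2}\frac{\gamma^2}{1-\gamma}=s^2+\frac{s^2(1-s^2)}{1+s^2}=\gamma .$$
For a path $K$ with $m$ edges, the same division into blocks gives
$$s^{2(m+1)}\sum_{D\subseteq K}z(D)\le\sum_{i\ge1}\gamma^i=\frac{2s^2}{1-s^2}.$$
Finally, each mark multiplies the sum in the lemma by $1+z_1=\big((1+s^2)/(2s)\big)^2\le s^{-2}$. ∎

Let $\mathcal D$ be the family of all subsets of the sets $P_X$. Let $\mathcal F$ be the Hilbert space of complex vectors $\phi=(\phi_D)_{D\in\mathcal D}$, with norm and evaluation at $X$ given by
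$$\|\phi\|^2=\sum_D\frac{|\phi_D|^2}{z(D)},\qquad \phi(X)=\sum_{D\subseteq P_X}\phi_D .$$
Thus $\phi$ lists the coefficients of a polynomial. Different vectors may represent the same function on $\mathcal C$, which does no harm. For a walk $A$, define an operator $J_A$ on $\mathcal F$ by
$$(J_A\phi)_{D'}=\sum_{D:\ D\cup A=D'}\phi_D\qquad(D'\in\mathcal D).$$
Since $D\cup A\subseteq P_X$ exactly when both $D$ and $A$ are contained in $P_X$, we have
$$(J_A\phi)(X)=[A](X)\,\phi(X).\tag{2}$$

**Lemma 2.** *For every walk $A$, we have $\|J_A\|\le\nu$ and $\|I-2J_A\|\le(1+s)/(1-s)$.*

*Proof.* If $A$ is empty, then $J_A=I$. Otherwise write $\phi=\phi'+\phi''$, where $\phi'$ is supported on the sets containing $A$ and $\phi''$ on the others. Then $J_A\phi'=\phi'$.

Suppose that $A\subseteq D'\in\mathcal D$. Since $A$ is connected, it lies in one component $K$ of $D'$. Every $D\ne D'$ with $D\cup A=D'$ is obtained from $D'$ by replacing $K$ with a proper subset of $K$. By (1), the weights of these sets $D$ sum to at most $\mu^2z(D')$. The Cauchy–Schwarz inequality gives
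$$\frac{|(J_A\phi'')_{D'}|^2}{z(D')}\le\mu^2\sum_{D:\ D\cup A=D'}\frac{|\phi''_D|^2}{z(D)} .$$
Each $D$ occurs for at most one $D'$, so $\|J_A\phi''\|\le\mu\|\phi''\|$.

Let $p=\|\phi'\|$ and $q=\|\phi''\|$. Then $\|J_A\phi\|\le p+\mu q\le\nu\|\phi\|$. Next,
$$(I-2J_A)\phi=-(\phi'+2J_A\phi'')+\phi'',$$
and the two terms have disjoint supports. The squared norm is therefore at most $(p+2\mu q)^2+q^2$. The linear map $(p,q)\mapsto(p+2\mu q,q)$ has norm $\mu+\sqrt{1+\mu^2}=(1+s)/(1-s)$. ∎

**Lemma 3.** *Suppose that $\mathcal C$ has a path system of size $N$. Every $t$-query algorithm satisfies*
$$\Lambda(\mathcal A,\mathcal C)\le\frac{2}{1-s^2}\,s^{-2N}\,\theta^{2t}$$
*in each of the following cases.*

*(a) On $\mathcal C$, every query is a constant or a test, and $\theta=(1+s)/(1-s)$.*

*(b) On $\mathcal C$, every query is a sum of at most $R$ terms, each plus or minus a product of at most five tests, and $\theta=1+2R\nu^5$.*

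*Proof.* For each query $S$, there is an operator $T_S$ on $\mathcal F$ such that
$$\|T_S\|\le\theta,\qquad (T_S\phi)(X)=(1-2\,\mathrm{Query}(S))\,\phi(X)\quad\text{for all }X\in\mathcal C.$$
Indeed, take the given expression for $1-2\,\mathrm{Query}(S)$, replace every test $[A]$ by $J_A$, and apply (2) and Lemma 2.

We maintain a vector $\Phi=(\Phi_D)_{D\in\mathcal D}$ in $\mathcal F\otimes\mathcal H$, independent of $X$, such that the state of the algorithm on each $X\in\mathcal C$ is $\sum_{D\subseteq P_X}\Phi_D$. Initially, $\Phi_\emptyset$ is the starting state and the other entries vanish, so $\|\Phi\|=1$. An input-independent unitary is applied to every $\Phi_D$ and preserves the norm.

For an oracle call, write $\mathcal H=\mathcal H_+\oplus\bigoplus_S\mathcal H_S$. In $\mathcal H_+$ the answer qubit is $|+\rangle$. In $\mathcal H_S$ it is $|-\rangle$ and the query is $S$. The oracle fixes $\mathcal H_+$ and multiplies $\mathcal H_S$ by $1-2\,\mathrm{Query}(S)$. We accordingly apply $T_S\otimes I$ on each $\mathcal F\otimes\mathcal H_S$. These subspaces are orthogonal, so the norm grows by a factor of at most $\theta$.

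At the end, $\|\Phi\|\le\theta^t$. By Cauchy–Schwarz, the probability of output $y$ on input $X$ is
$$\Big\|\sum_{D\subseteq P_X}\Pi_y\Phi_D\Big\|^2\le\Big(\sum_{D\subseteq P_X}z(D)\Big)\sum_{D\in\mathcal D}\frac{\|\Pi_y\Phi_D\|^2}{z(D)} .$$
Lemma 1 bounds the first factor. The second factor does not depend on $X$, and its sum over $y$ is $\|\Phi\|^2$. ∎

This already gives a linear bound. A *de Bruijn string* of order $k$ contains each of the $N=2^k$ strings of length $k$ exactly once. It has length $N+k-1$, and there are $2^{N/2}$ such strings [AB51].

**Theorem 1.** *An algorithm with at most $N/30$ queries reconstructs a uniformly random de Bruijn string of order $k$ with probability at most $31e^{-N/150}$.*

*Proof.* Let $G$ have vertex set $\{0,1\}^k$, with each string of length $k+1$ as an edge from its first $k$-gram to its second. A de Bruijn string traces a simple path with $N-1$ edges. Queries of length at most $k$ always return 1, and longer queries are tests. Lemma 3(a) with $s=29/30$ gives
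$$\Lambda\le31\,(30/29)^{2N}\,59^{N/15}\le31e^{0.3397N}.$$
Divide by $2^{N/2}\ge e^{0.3465N}$. ∎

The same calculation applies to queries of the form "is $X[i]\cdots X[j]$ equal to $S$?". Take the vertices $0,\ldots,n$, with two parallel edges from $i-1$ to $i$ for the two values of $X[i]$. Every such query is a test. Thus $n/30$ of them recover a uniformly random string with only exponentially small probability.

## 3 Reduction to Paths

An arbitrary string may have repeats of all lengths, so its $k$-grams cannot serve as names for its positions. We instead name a position by the approximate rank of its prefix, together with a random color. Side information determines how approximate ranks change from one position to the next, and the colors make the names distinct. Every query is then either known to occur or confined to a few candidate walks. This section gives the construction, and Section 4 analyzes it.

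Fix $1\le t\le n$ and let $\ell=\lceil 2n/t\rceil$. Then $\ell\ge2$ and $n/\ell\le t/2$, so
$$(1-1/\ell)^n\ge4^{-n/\ell}\ge2^{-t}.\tag{3}$$

**Ranks.** Order strings by the lexicographic order of their reversals. Let $\rho(i)\in\{0,\ldots,n\}$ be the rank of $X_i$ among $X_0,\ldots,X_n$. Put $B[\rho(i)]=X[i+1]$ for $i<n$, and leave $B[\rho(n)]$ blank. Let $b_0=1$, and let $b_1$ be one plus the number of zeros in $X$. For $c\in\{0,1\}$ and $0\le r\le n+1$, define
$$F_c(r)=b_c+|\{r'<r: B[r']=c\}|.$$
For a string $S$, let $F_S$ apply $F_{S[1]},F_{S[2]},\ldots$ in this order. This is the usual search in a Burrows–Wheeler transform [FM00], read from left to right.

If exactly $r$ prefixes precede a string $U$, then exactly $F_c(r)$ precede $Uc$. They are the empty prefix, those ending in a smaller symbol, and those of the form $X_ic$ with $X_i$ preceding $U$. Applying this repeatedly, starting from the empty string and from $1^{n+1}$, we obtain
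$$\rho(i)=F_{X_i}(0),\qquad X_i\text{ ends with }S\iff F_S(0)\le\rho(i)<F_S(n+1).\tag{4}$$

**Sketches.** Let $\Delta_c$ contain the positions in $B$ of the $\ell$-th, $2\ell$-th, $3\ell$-th, … occurrences of $c$. The *sketch* of $X$ consists of $\Delta_0$, $\Delta_1$ and the number of zeros in $X$. It determines $F_c$ on $\Delta_c\cup\{n+1\}$.

For $0\le r\le n+1$, let $d$ be the least element of $\Delta_c\cup\{n+1\}$ with $d\ge r$, and set
$$\widetilde F_c(r)=\max\{0,\ F_c(d)-\min(\ell-1,\ d-r)\}.$$
Define $\widetilde F_S$ by composition, as before. These maps depend only on the sketch.

From now on, let $\mathcal C$ be the nonempty set of strings with one fixed sketch. Write $\alpha(U)=\widetilde F_U(0)$. Call $U$ *heavy* if $\widetilde F_U(n+1)\ge\alpha(U)+\ell$, and *light* otherwise. An *anchor* is a light string whose proper prefixes are all heavy.

**The graph.** Let $V=\{0,\ldots,n+1\}\times\{1,\ldots,\ell^2\}$, and take a table $g:V\times\{0,1\}\to\{1,\ldots,\ell^2\}$. For each vertex $v=(r,j)$ and symbol $c$, draw an edge labeled $c$ from $v$ to $(\widetilde F_c(r),g(v,c))$.

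Reading $X$ from the vertex $(0,1)$ gives a walk $v_0,\ldots,v_n$. The first coordinate of $v_i$ is $\alpha(X_i)$. Let $\mathcal C_g$ consist of the strings in $\mathcal C$ for which this walk is a simple path.

Add a mark $\langle U,v\rangle$ for every anchor $U$ and every $v\in V$. Add a mark $\langle v,w\rangle$ for every $v,w\in V$. Each mark has two new endpoints of its own. For $X\in\mathcal C_g$, the set $P_X$ consists of

- the $n$ edges of the path $v_0,\ldots,v_n$;
- the marks $\langle U,v_i\rangle$ such that $X_i$ ends with the anchor $U$;
- the marks $\langle v_i,v_j\rangle$ such that $\rho(j)=\rho(i)+1$.

No anchor is a proper prefix of another, so at most one anchor begins at each of the $n+1$ possible places in $X$. Hence $|P_X|\le3n+1\le4n$.

## 4 Analysis of the Reduction

We first check that the error in the ranks does not accumulate along a string.

**Lemma 4.** *The following hold for every $X\in\mathcal C$.*

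*(i) Each value of $\alpha(X_i)$ is taken by at most $\ell$ indices $i$.*

*(ii) Every heavy string is a substring of $X$. In particular, there are finitely many anchors.*

*(iii) If $X_i$ ends with a light string $U$, then $\alpha(U)-\ell<\alpha(X_i)<\alpha(U)+2\ell$.*

*Proof.* We claim that, for $r,r'\in\{0,\ldots,n+1\}$,
$$r\le r'<r+\ell\quad\Longrightarrow\quad \widetilde F_c(r)\le F_c(r')<\widetilde F_c(r)+\ell.\tag{5}$$
Let $d$ be as in the definition of $\widetilde F_c(r)$. The interval $[r,d)$ contains no element of $\Delta_c$, so it contains at most $\min(\ell-1,d-r)$ occurrences of $c$. Thus $\widetilde F_c(r)\le F_c(r)\le F_c(r')$.

If $r'\le d$, then $F_c(r')\le F_c(d)\le\widetilde F_c(r)+\ell-1$. If $r'>d$, then $d-r<\ell-1$, and
$$F_c(r')\le F_c(d)+r'-d\le\widetilde F_c(r)+r'-r<\widetilde F_c(r)+\ell .$$
This proves (5). By induction, $\widetilde F_S(r)\le F_S(r)<\widetilde F_S(r)+\ell$ for all $S$ and $r$.

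In particular, $\alpha(X_i)\le\rho(i)<\alpha(X_i)+\ell$. Since the ranks are distinct, (i) follows. If $U$ is heavy, then $F_U(n+1)\ge\alpha(U)+\ell>F_U(0)$, and (4) gives (ii). In the situation of (iii), (4) gives
$$\alpha(U)\le\rho(i)<F_U(n+1)<\alpha(U)+2\ell .$$
Combine this with $\rho(i)-\ell<\alpha(X_i)\le\rho(i)$. ∎

**Lemma 5.** *If $g$ is uniformly random, then $\Pr[X\in\mathcal C_g]\ge2^{-t}$ for every $X\in\mathcal C$.*

*Proof.* Reveal the entries of $g$ as the walk uses them. If $v_0,\ldots,v_{i-1}$ are distinct, then $g(v_{i-1},X[i])$ has not been revealed. So the second coordinate of $v_i$ is uniform among $\ell^2$ values. By Lemma 4(i), fewer than $\ell$ earlier vertices have the same first coordinate as $v_i$. Thus $v_i$ is new with probability at least $1-1/\ell$. Now apply (3). ∎

A query asks whether at least one of several candidate occurrences is real. Inclusion–exclusion over the candidates would need exponentially many terms. The marks $\langle v,w\rangle$ avoid this, because the real occurrences have consecutive ranks.

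**Lemma 6.** *For every $g$ and every $t$-query algorithm, $\Lambda(\mathcal A,\mathcal C_g)\le\ell^{48t}$.*

*Proof.* Consider a query $S$. If $S$ is heavy, its answer is 1 by Lemma 4(ii). Otherwise write $S=US'$, where $U$ is the shortest light prefix of $S$. Then $U$ is an anchor.

Let $W$ be the set of vertices of $V$ whose first coordinate is strictly between $\alpha(U)-\ell$ and $\alpha(U)+2\ell$. We have $|W|\le3\ell^3$. For $v\in W$, let $A_v$ be the walk that starts at $v$ and reads $S'$, and let $\mathrm{end}(v)$ be its last vertex. None of these objects depends on the choice of $X\in\mathcal C_g$. Put
$$o_v=[\langle U,v\rangle]\,[A_v].$$

Since the walk of $X$ is simple, $o_v(X)=1$ exactly when $v=v_i$ for a prefix $X_i$ that ends with $U$ and is followed by $S'$. In that case $\mathrm{end}(v)=v_{i+|S'|}$. By Lemma 4(iii), every occurrence of $S$ arises from exactly one $v\in W$ in this way. We claim that on $\mathcal C_g$,
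$$\mathrm{Query}(S)=\sum_{v\in W}o_v-\sum_{v,w\in W}o_v\,o_w\,[\langle\mathrm{end}(v),\mathrm{end}(w)\rangle].\tag{6}$$
If $S$ does not occur, both sums vanish. If it occurs $m\ge1$ times, the first sum is $m$. By (4), the $m$ prefixes ending with $S$ have consecutive ranks, so the second sum is $m-1$. This proves (6).

Formula (6) has at most $3\ell^3+9\ell^6\le10\ell^6$ terms, each with at most five tests. Apply Lemma 3(b) with $N=4n$ and $s^2=1-1/\ell$. Then $\nu=2\ell-1$, so $\theta\le641\ell^{11}\le\ell^{21}$. Also $s^{-2N}\le16^t$ by (3). Hence
$$\Lambda(\mathcal A,\mathcal C_g)\le2\ell\cdot16^t\cdot\ell^{42t}\le\ell^{48t}.\qquad∎$$

It remains to pay for the table and the sketch.

**Theorem 2.** *For $1\le t\le n$, every quantum algorithm with $t$ substring queries satisfies*
$$\Lambda(\mathcal A,\{0,1\}^n)\le\lceil2n/t\rceil^{57t}.$$

*Proof.* Fix a sketch and its set $\mathcal C$. For each output $y$, let $X^y\in\mathcal C$ maximize the probability of $y$, and let $p_y$ be this maximum. By Lemmas 5 and 6,
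$$2^{-t}\Lambda(\mathcal A,\mathcal C)\le\sum_yp_y\Pr_g[X^y\in\mathcal C_g]\le\mathbb E_g\,\Lambda(\mathcal A,\mathcal C_g)\le\ell^{48t}.$$
Thus $\Lambda(\mathcal A,\mathcal C)\le\ell^{49t}$.

Each $\Delta_c$ has at most $t$ elements, and the number of zeros takes $n+1$ values. So each of the three parts of a sketch takes at most
$$\sum_{j\le t}\binom{n+1}{j}\le\Big(\frac{e(n+1)}t\Big)^t\le(e\ell)^t$$
values. There are at most $(e\ell)^{3t}\le\ell^{8t}$ sketches, and subadditivity completes the proof. ∎

**Theorem 3.** *(i) With at most $n/1500$ quantum queries, a uniformly random $X\in\{0,1\}^n$ is reconstructed with probability at most $2^{-n/2}$.*

*(ii) An algorithm that reconstructs a uniformly random $X\in\{0,1\}^n$ with probability at least $2/3$ makes $\Omega(n)$ queries in expectation, even if it uses measurements to decide when to stop.*

*(iii) Identifying the members of any set of $2^h\ge2$ binary strings of length $n$ with bounded error takes $\Omega(h/\log(2n/h))$ quantum queries.*

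*Proof.* For $1\le t\le n$, Theorem 2 gives $\log\Lambda\le57t\log(3n/t)$. The right side increases with $t$ and is less than $n/2$ at $t=n/1500$. With no queries, $\Lambda=1$. This proves (i).

For (ii), apply (i) to the algorithm truncated after $\lfloor n/1500\rfloor$ queries. It follows that the original algorithm makes more queries with probability at least $2/3-2^{-n/2}$.

For (iii), at least one query is needed, so we may assume $1\le t<h$. From $\Lambda\ge\frac23\,2^h$ we get $h/3\le57t\log(3n/t)$. Thus $x=h/t$ satisfies $x\le171(\log(3n/h)+\log x)$, which implies $x=O(\log(2n/h))$. ∎

The dependence on $n/t$ in Theorem 2 is necessary.

**Theorem 4.** *There is a constant $c>0$ such that, for all $1\le t\le n$, the members of some set of at least $(2n/t)^{ct}$ binary strings of length $n$ can be identified with certainty using $t$ quantum queries.*

*Proof.* Let $k$ be largest with $2^k+k-1\le n$, and let $N=2^k\ge n/3$. Take the $2^{N/2-k}$ de Bruijn strings of order $k$ that end with $0^k$, and pad them with zeros to length $n$. Every $k$-gram other than $0^k$ still occurs once. Reading backward from the final run of zeros, we can therefore recover each string from its set of $(k+1)$-grams.

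We thus have $2^{N/2-k}$ distinct subsets of a set of size $2N$. By Sauer's lemma [Sau72], a family of more than $\sum_{j<m}\binom{2N}{j}$ such subsets realizes all $2^m$ patterns on some $m$ elements. So there is a constant $\varepsilon>0$ such that, for large $n$, our strings realize every pattern of answers on some set of at least $\varepsilon n$ queries.

Let $K$ be a sufficiently large constant, and suppose first that $n/t\ge K$. Then $r=\lfloor\log(\varepsilon n/t)\rfloor\ge\frac12\log(2n/t)$. Name $t2^r$ of these queries $S_{j,x}$, where $1\le j\le t$ and $x\in\{0,1\}^r$. For each choice of $u_1,\ldots,u_t\in\{0,1\}^r$, select a string for which $\mathrm{Query}(S_{j,x})=u_j\cdot x\bmod2$ for all $j$ and $x$. The Bernstein–Vazirani algorithm [BV97] finds each $u_j$ with one query. So we identify $2^{rt}\ge(2n/t)^{t/2}$ strings.

If $n/t<K\le n$, use this construction with $\lfloor n/K\rfloor\ge t/(2K)$ queries. If $n<K$, use the two strings $0^n$ and $1^n$. Both cases satisfy the claim when $c$ is small enough. ∎

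## 5 Larger Alphabets

For small $s$, the factor $(1+s)/(1-s)$ in Lemma 3(a) is close to 1. This lets us recover the cost of a Grover search for every symbol of the string.

We use two known results. The BEST theorem [AB51] implies that a strongly connected digraph in which each in-degree equals the out-degree has at least $\prod_v(\deg v-1)!$ Eulerian circuits ending with a given edge. Lin and Lin [LL16] showed that a classical algorithm with at most $T$ Boolean queries, whose answers can be guessed online with at most $M$ mistakes, yields a bounded-error quantum algorithm with $O(\sqrt{TM})$ queries.

**Theorem 5.** *For $2\le\sigma\le n$, the bounded-error quantum query complexity of reconstructing a string of length $n$ over $\sigma$ symbols is $\Theta(n\sqrt\sigma)$, with absolute implied constants.*

*Proof.* For the upper bound, start with the empty string and extend it to the right, trying symbols until one is accepted. When none is accepted, extend to the left in the same way until the length is $n$. This takes at most $\sigma(n+1)$ queries, of which $n$ return 1. Always guess 0 and apply [LL16].

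For the lower bound, let $d=\lfloor\sigma/6\rfloor$. If $d<196$, restrict to binary strings and use Theorem 3. Assume from now on that $d\ge196$.

*The instances.* Choose $k\ge3$ and $1\le a\le d$ to maximize $m=kad^{k-2}$ subject to $m\le n/2$. The pair $(k,a)=(3,1)$ is feasible. In the lexicographic order of the pairs, successive values of $m$ increase by a factor of at most 2. Hence $m>n/4$.

Let $E$ consist of all cyclic shifts of the strings in
$$\{\#\}\times\{1,\ldots,a\}\times\{1,\ldots,d\}^{k-2}.$$
Then $|E|=m$. Regard each member of $E$ as an edge from its prefix to its suffix of length $k-1$, and call the resulting graph $H$. It is strongly connected, since from any vertex we can append symbols in the cyclic pattern until any other vertex has been spelled.

A vertex of $H$ omits one of the $k$ slots of the pattern, and the position or absence of $\#$ tells us which. Its in-degree and out-degree both equal the number of symbols allowed in that slot. Call the vertex *free* if the omitted slot is one of the last $k-2$. Put
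$$N=(k-2)ad^{k-2}\ge m/3>n/12.$$
There are $N/d$ free vertices, each of degree $d$. Of the other vertices, $d^{k-2}$ have degree $a$ and the rest have degree 1.

Fix $Z\in E$ and consider the Eulerian circuits that end with $Z$. Each circuit pairs the incoming and outgoing edges at every vertex. There are $(a!)^{d^{k-2}}$ ways to choose the pairings at all non-free vertices. Keep the circuits that use the most common choice. By the BEST theorem, their number is at least
$$\big((d-1)!\big)^{N/d}\,a^{-d^{k-2}}\ge\Big(\frac d{2e}\Big)^N2^{-N}\ge\Big(\frac d{11}\Big)^N .$$
Each circuit spells a string $Y$ of length $m+k-1\le n$. Its $k$-grams are the members of $E$, each occurring once. Pad $Y$ to length $n$ with a new symbol $\diamond$, and let $\mathcal C$ be the set of padded strings. They use at most $d+2\le\sigma$ symbols.

*The path system.* Let $G$ have vertex set $E$, with an edge for each string of length $k+1$ whose two $k$-grams lie in $E$. Each $Y$ traces a simple path in $G$.

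A query without $\diamond$ is constant on $\mathcal C$ if its length is at most $k$ or if it does not trace a walk in $G$. Otherwise it is a test. A query containing $\diamond$ returns 0 unless it has the form $S\diamond^i$, where $S$ contains no $\diamond$ and $1\le i\le n-|Y|$. In that case it asks whether $S$ is a suffix of $Y$. This is constant if $|S|\le k$ or if $S$ does not end with $Z$, and it equals $\mathrm{Query}(S)$ otherwise. So every query is a constant or a test.

The path edges that come from pairings at non-free vertices of $H$ are the same for every $Y$. Contract them in $G$. Each path remains simple and now has at most $N$ edges. Walks remain walks, and their tests keep their values.

*The bound.* Apply Lemma 3(a) with $s=7/\sqrt d\le1/2$. Since $(1+s)/(1-s)\le e^{3s}$, the average success probability on $\mathcal C$ is at most
$$3\,(11/49)^N\,e^{42t/\sqrt d}.$$
For $t\le N\sqrt d/70$, this is at most $3\cdot2^{-N}<2/3$. Hence $\Omega(N\sqrt d)=\Omega(n\sqrt\sigma)$ queries are necessary. ∎

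## 6 Exact Algorithm

We return to binary strings. A *Grover step* on a string $I$ uses one query to search among $I00$, $I01$, $I10$ and $I11$, and replaces $I$ by the measured result. If exactly one of the four is a substring, the step finds it with certainty [BBHT98]. A *careful step* queries $I0$ and $I1$ and replaces $I$ by one that is accepted. If neither is accepted, we say that the step is *stuck*. In that case $I$, provided it is a substring, occurs exactly once in $X$, as a suffix.

Cleve et al. [CIL+12] learn half of $X$ classically, obtain a substring that occurs only once, and then use Grover steps with occasional checks. We keep their steps and checks. The saving is that a substring with few occurrences is enough, because each failed check eliminates an occurrence. Let $b=\lceil n^{1/3}\rceil$.

> **Procedure RareSeed.** Whenever a careful step is stuck, go to Line 4.
>
> 1. Starting from the empty string $I$, make $2b^2$ careful steps.
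> 2. If $I$ has a period $p\le b^2$, use binary search to replace $I$ by its longest $p$-periodic right extension that is a substring. Then make one careful step.
> 3. Repeat the following round. Obtain $J$ from $I$ by $b$ Grover steps. If $\mathrm{Query}(J)=1$, set $I\leftarrow J$. Otherwise discard $J$ and make $2b$ careful steps on $I$.
> 4. Extend $I$ to the left by Grover steps until its length is $n-1$ or $n$. Find a remaining symbol with one query, and return $I$.

**Lemma 7.** *On reaching Line 3, the string $I$ occurs at most $b+1$ times in $X$.*

*Proof.* It suffices to show that $I$ has no period $q\le b^2$. Its occurrences then start more than $b^2$ apart, so there are at most $n/b^2+1\le b+1$ of them.

This is immediate if the condition in Line 2 is false. Otherwise let $m=|I|>2b^2$. The first $m-1$ symbols have period $p$, and $I[m]\ne I[m-p]$ by maximality. A period $q\le b^2$ would give
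$$I[m]=I[m-q]=I[m-q-p]=I[m-p],$$
a contradiction. ∎

**Theorem 6.** *For every $X\in\{0,1\}^n$, every run of RareSeed returns $X$ and uses at most $n/2+O(n^{2/3})$ queries.*

*Proof.* Throughout Lines 1–3, $I$ is a substring of $X$, and it grows until a careful step is stuck. In Line 4, $I$ occurs only as a suffix. So each step there has exactly one solution, and the output is $X$.

Call a round in Line 3 *failed* if $\mathrm{Query}(J)=0$. If all occurrences of $I$ are followed by the same $2b$ symbols, every Grover step of the round has a unique solution, and the round does not fail. Hence a failed round either gets stuck or strictly decreases the number of occurrences of $I$. This number never increases, so by Lemma 7 at most $b+1$ rounds fail. Each costs at most $5b+1$ queries.

Lines 1 and 2 cost $O(b^2+\log n)$. Every other Grover step contributes two symbols to $I$, and there are at most $n/(2b)$ successful checks. The total is at most $n/2+n/(2b)+O(b^2+\log n)=n/2+O(n^{2/3})$. ∎

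## 7 Final Remarks

The leading constant for binary strings remains open. For lengths $n=2^k+k-1$, Theorems 1 and 6 place it between $1/30$ and $1/2$. We have not optimized the exponent 57 in Theorem 2. Our bounds measure how much an algorithm learns about $X$, so they say nothing about problems with one output bit, such as the parity of $X$. They also do not address the question of [SS95, ITT18] whether a deterministic classical algorithm can achieve $n+O(1)$ queries in the worst case.
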